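\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Vanishing entropy selection of Bernoulli and categorical mixtures in a Mean Field Games model with free entry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive distribution on a finite product space is a mixture of product distributions in infinitely many ways, so the likelihood alone determines neither the components nor their number. We show that the entropy term in the Mean Field Games model of Aquilanti, Cacace, Camilli and De Maio can make this choice. We modify the equation for the weights and let new populations enter freely; for categorical variables we also use logarithmic costs. Suppose that the data law is a mixture of $K\ge2$ product distributions with marginal probabilities at least $\delta$. Suppose also that, for some $t\in(0,1]$, any two of them differ by at least $t$ in at least $L\,t^{-(2-2/K)}$ coordinates, where $L=L(K,\delta)$. Then, as the entropy term vanishes, all equilibria converge to the true mixing measure, although $K$ is not an input of the game. The hypothesis allows components that overlap almost completely. The proof rests on a stability inequality with constants polynomial in the dimension, which also shows that the class label of such a mixture attains Wyner's common information. For every $K\ge 2$, the exponent $2-2/K$ is optimal for an inequality of this kind.
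\end{abstract}

\noindent{\footnotesize\textbf{AMS-Subject Classification:} 62H30, 49N80, 94A17, 90C25.}

\section{Introduction}

In the latent class model, a vector $X=(X^1,\dots,X^D)$ of categorical variables has the law
\begin{equation}\label{eq:mix}
\pi_*(x)=\sum_{k=1}^K a_k\,\sigma_k(x),\qquad \sigma_k(x)=\prod_{d=1}^D\sigma_k^d(x^d),\qquad a_k>0,\quad\sum_{k=1}^Ka_k=1 .
\end{equation}
If $K$ is known, the parameters are identifiable under mild conditions \cite{AMR,TMM}, though not always \cite{GKRV}. If $K$ is left free, they are not. A component with positive entries can be split in two along one coordinate without changing $\pi_*$, and $\pi_*$ is also a mixture of point masses. Leaving $K$ free makes the likelihood concave \cite{Lin}, but its maximizers then say little about the classes.

Aquilanti, Cacace, Camilli and De Maio \cite{ACCD} describe the components of a mixture as the populations of a finite state Mean Field Game (MFG in short), in which transitions carry an entropy penalization of strength $\e$. They use the entropy to prove that a solution exists. The number of populations is an input of their model, and they point out that its choice is unresolved and that uniqueness should not be expected. They also consider the limit $\e\to0$, without identifying it.

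In this paper we show that the entropy term can determine both $K$ and the components. For Bernoulli variables we keep the Hamilton-Jacobi-Bellman and Fokker-Planck equations of \cite{ACCD} and make two changes. Each population pays a toll of order $\e$ in the equation for its weight, and a new population enters whenever it can grow. For categorical variables we also replace the quadratic costs by logarithmic ones. Formally, as $\e\to0$ the equilibria solve
\begin{equation}\label{eq:selection}
\min\Big\{\int R(\rho)\,dm(\rho):\ \int\rho\,dm(\rho)=\pi_*\Big\},
\end{equation}
where $m$ ranges over all probability measures on product distributions. The penalty $R$ is a multiple of the sum of the squared logits in the first model, and minus the Shannon entropy in the second. The question is whether the solution of \eqref{eq:selection} is the mixture that generated the data.

Our main result, Theorem \ref{thm:main}, gives a positive answer. Assume that $K\ge2$, that all $\sigma_k^d(i)\ge\delta$, and that any two components differ by at least $t\in(0,1]$ in at least $n$ coordinates, with
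\begin{equation}\label{eq:threshold}
n\ \ge\ L\,t^{-(2-2/K)},\qquad L=L(K,\delta).
\end{equation}
Nothing else is assumed about the weights or the remaining coordinates. Then the true mixing measure is the only solution of \eqref{eq:selection}, and it is stable with constants polynomial in $D$. Consequently all equilibria converge to it (Theorem \ref{thm:mfg}).

To classify an observation reliably from coordinates that differ by about $t$, one needs $n\gg t^{-2}$. Condition \eqref{eq:threshold} is much weaker. It allows the mutual information between the observation and its class to be arbitrarily small (Remark \ref{rem:overlap}).

The exponent in \eqref{eq:threshold} is optimal for stable selection. For any smaller exponent there are mixtures for which a tolerance of $\exp(-D^\gamma)$ in the constraint moves every solution of \eqref{eq:selection} a fixed distance from the truth (Theorem \ref{thm:sharp}). With zero tolerance, we prove that the exponent is optimal for $K=2$. For $K\ge3$ we only prove that it cannot be lowered below $2-2/(K-1)$.

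For the Shannon entropy, \eqref{eq:selection} is the problem that defines Wyner's common information \cite{Wyn}, in the multivariate form of Liu, Xu and Chen \cite{LXC}. This quantity is NP-hard to compute \cite{BV}, and it has been evaluated for few sources \cite{Wit,SG}. The closest result that we know is in \cite{LXC}. It shows that the label is optimal for two equally likely classes observed through identical binary symmetric channels. Common information has been proposed as a criterion for clustering \cite{HE}, and Corollary \ref{cor:wyner} shows that under the above assumptions this criterion returns the true classes.

A second-moment analogue of \eqref{eq:selection} is minimum trace factor analysis, whose exactness is studied in \cite{DS,SCPW}. Convex recovery of location mixtures without knowledge of $K$ is studied in \cite{DGMM}. Like these works and \cite{CF}, we construct a dual certificate. Ours combines two ingredients. The first is the positivity of the matrices of second divided differences of an operator convex function, due to Kraus \cite{Kra}; operator convexity is used to bound divergences from moments in \cite{Bach}. The second is a construction, based on Radon's theorem, of multi-affine functions whose squares are almost multi-affine. A different selection principle for finite state MFGs, by vanishing common noise, is proved in \cite{CD}.

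For fixed $\e>0$ we do not claim that the equilibrium is unique or has exactly $K$ populations. We also make no claim about the cost of computing it.

Section \ref{sec:model} introduces the notation and the game. Section \ref{sec:selection} proves the selection principle, and Section \ref{sec:limit} applies it to the vanishing entropy limit. Section \ref{sec:sharp} contains the counterexamples. The multi-affine functions are constructed in Appendix \ref{sec:app}.

\section{A short introduction to mixing measures and to Mean Field Games with free entry}\label{sec:model}

\subsection*{Mixing measures}
Let $\cS$ be a set of $S\ge2$ states, $\mS$ the simplex of probability vectors on $\cS$, and $\cP=\mS^D$. We identify $\rho=(\rho^1,\dots,\rho^D)\in\cP$ with the distribution $\rho(x)=\prod_d\rho^d(x^d)$ on $\cS^D$. We write $|\cdot|$ for the Euclidean norm, so that $|\rho-\rho'|^2=\sum_d|\rho^d-\rho'^d|^2\le2D$. A \emph{mixing measure} is a probability measure $m$ on $\cP$, and its mixture is $\pi_m=\int\rho\,dm(\rho)$. Mixing measures are compared in the quadratic Wasserstein distance $W_2$.

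Throughout, $K\ge2$, and $m_*$ is the measure with mass $a_k$ at $\sigma_k$, so that $\pi_*=\pi_{m_*}$. We always assume that $\sigma_k^d(i)\ge\delta>0$ for all $k,d,i$. In particular $S\le1/\delta$.

\begin{definition}
Let $t\in(0,1]$ and let $n\ge1$ be an integer. The measure $m_*$ is \emph{$(t,n)$-distinguished} if, for every $j\ne k$, there are at least $n$ coordinates $d$ with $|\sigma_j^d-\sigma_k^d|\ge t$. These coordinates may depend on $j$ and $k$.
\end{definition}

A function on $\cP$ is \emph{multi-affine} if it is affine in each $\rho^d$. Equivalently, it has the form $\varphi(\rho)=\sum_x\rho(x)\varphi(x)$. For such a function, and for a signed measure $\nu$ on $\cS^D$, put
\begin{align*}
\|\varphi\|_*&=\inf\Big\{\sum_l\prod_d\|\varphi_{l,d}\|_\infty:\ \varphi(x)=\sum_l\prod_d\varphi_{l,d}(x^d)\Big\},\\
\|\nu\|&=\sup\Big\{\Big|\sum_x\nu(x)\prod_d\varphi_d(x^d)\Big|:\ \|\varphi_d\|_\infty\le1\Big\},
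\end{align*}
where the factors are complex valued. Then $\|\nu\|\le\|\nu\|_1$, $|\varphi(\rho)|\le\|\varphi\|_*$, and
\begin{equation}\label{eq:duality}
\Big|\int\varphi\,d(m-m_*)\Big|\le\|\varphi\|_*\,\|\pi_m-\pi_*\| .
\end{equation}
If two multi-affine functions depend on disjoint sets of coordinates, their product is multi-affine and its norm is at most the product of their norms.

\subsection*{Mean Field Games}
Let the data be described by a distribution $p$ on $\cS^D$ with full support. Consider finitely many populations $\pi_k\in\cP$, with positive entries and with positive weights $\alpha_k$ of sum one. Set $\pi=\sum_k\alpha_k\pi_k$. As in \cite{ACCD}, the responsibilities and the class frequencies are
\[
\gamma_k(x)=\frac{\alpha_k\pi_k(x)}{\pi(x)},\qquad
\theta_k^d(i)=\frac{\sum_{x:\,x^d=i}p(x)\gamma_k(x)}{\sum_xp(x)\gamma_k(x)} .
\]
Each population solves, in each coordinate, a stationary system of the type introduced in \cite{GMS}:
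\begin{equation}\label{eq:MFG}
\left\{\begin{array}{l}
V_k^d(i)=\displaystyle\min_{P_i\in\mS}\sum_jP_{ij}\big(\mathsf c(P_{ij})+\e\log P_{ij}+F(i,\theta_k^d)+V_k^d(j)\big)-\lambda_k^d,\\[10pt]
\pi_k^d(i)=\sum_jP_{ji}\,\pi_k^d(j),\qquad \sum_iV_k^d(i)=0.
\end{array}\right.
\end{equation}
The matrix in the second line consists of the minimizing rows. We consider two choices of the costs, each with a toll $T_\e$ on $\cP$.

\emph{The Bernoulli model.} Here $\cS=\{0,1\}$ and the costs are those of \cite[Section 3]{ACCD}, namely $\mathsf c(P)=-(1-P)/2$, $F(0,\theta)=\theta(1)^2$ and $F(1,\theta)=\theta(0)^2$. Up to the term $F$, both rows solve the same minimization problem. Dropping the indices, we get $V(1)-V(0)=1-2\theta(1)$, and both rows equal $\pi$. The first-order condition shows that \eqref{eq:MFG} amounts to
\begin{equation}\label{eq:respB}
\theta(1)=\pi(1)+\frac\e2\logit\pi(1),\qquad\logit y=\log\frac y{1-y}.
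\end{equation}
We set
\[
R_B(\rho)=\frac14\sum_d\big(\logit\rho^d(1)\big)^2\in[0,+\infty],\qquad T_\e=\e R_B .
\]

\emph{The categorical model.} Here $S$ is arbitrary, $\mathsf c(P)=\log P$ and $F(i,\theta)=-\log\theta(i)$. Again the rows coincide. Now $V=-\log\theta$ up to a constant, and \eqref{eq:MFG} amounts to
\begin{equation}\label{eq:respC}
\theta(i)\propto\pi(i)^{1+\e}.
\end{equation}
We set
\[
R_C(\rho)=\sum_{d,i}\rho^d(i)\log\rho^d(i),\qquad T_\e(\rho)=\frac1{1+\e}\sum_d\log\sum_i\rho^d(i)^{1+\e}.
\]
The toll of a population is then proportional to its ergodic cost: $T_\e(\pi_k)=\sum_d\lambda_k^d/(1+\e)$. The resulting equations are close to those of tempered EM \cite{Hof}.

\begin{definition}\label{def:eq}
In either model, an \emph{equilibrium} is a finite family $(\alpha_k,\pi_k)$ as above, of any size, which satisfies \eqref{eq:MFG} and, for some constant $Z>0$,
\begin{align}
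\alpha_k&=Z^{-1}\exp(-T_\e(\pi_k))\sum_xp(x)\gamma_k(x)\quad\text{for all }k,\label{eq:weights}\\
1&\ge Z^{-1}\exp(-T_\e(\rho))\sum_xp(x)\frac{\rho(x)}{\pi(x)}\quad\text{for all }\rho\in\cP.\label{eq:entry}
\end{align}
We identify it with the mixing measure having mass $\alpha_k$ at $\pi_k$.
\end{definition}

Without the toll, \eqref{eq:weights} is the equation for the weights in \cite{ACCD}. The right-hand side of \eqref{eq:entry} is the factor by which \eqref{eq:weights} would multiply the weight of an infinitesimal new population $\rho$. Some such entry condition is needed for selection, because the other equations always have a solution in which all populations coincide.

\section{A selection principle for mixtures of product distributions}\label{sec:selection}

We call $R(\rho)=\sum_{d,i}r(\rho^d(i))$ an \emph{admissible penalty} if $r\in C^2(0,1)$ and
\begin{equation}\label{eq:adm}
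r''(y)=2\int_{\R\setminus[0,1]}\frac{w(s)}{|y-s|^3}\,ds,\qquad w\ge0,\quad\inf_{[-2,-1]}w>0 .
\end{equation}
At $0$ and $1$ we define $r$ by its limits, which may be $+\infty$.

The penalty $R_C$ is admissible, with $r(y)=y\log y$ and $w(s)=\max\{-s,0\}$. So is $R_B$, with $r(y)=(\logit y)^2/8$. Indeed, $(\logit y)^2$ is holomorphic off $(-\infty,0]\cup[1,\infty)$ and tends to $-\pi^2$ at infinity. On the upper side of the cuts its imaginary part is $2\pi\log(s/(s-1))$. Cauchy's formula gives
\[
(\logit y)^2=-\pi^2+\int_{\R\setminus[0,1]}\frac{2\,|\log(s/(s-1))|}{|y-s|}\,ds,\qquad0<y<1 .
\]

In this section, $c$ and $C$ denote positive constants that depend only on $K$, $\delta$ and $r$.

\begin{theorem}\label{thm:main}
Let $R$ be an admissible penalty. There is $L=L(K,\delta,r)$ with the following property. If $m_*$ is $(t,n)$-distinguished and $n\ge L\,t^{-(2-2/K)}$, then every mixing measure $m$ satisfies
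\begin{equation}\label{eq:main}
\int R\,dm-\int R\,dm_*\ \ge\ c\,D^{-3}\,W_2(m,m_*)^2-C\,D^2\,\|\pi_m-\pi_*\| .
\end{equation}
In particular, $m_*$ is the unique solution of \eqref{eq:selection}.
\end{theorem}

We shall find a multi-affine function that lies below $R$ and touches it at each $\sigma_k$. We start with a quantitative form of the positivity of the matrices of Kraus \cite{Kra}. We write $\be_1,\dots,\be_K$ for the standard basis of $\R^K$, and $r[\cdot,\cdot,\cdot]$ for the second divided difference.

\begin{lemma}\label{lem:kraus}
For $y_1,\dots,y_K\in[\delta,1-\delta]$ and $y\in(0,1)$, let $M(y)$ be the $K\times K$ matrix with entries
\[
M_{jk}(y)=(y-y_j)(y-y_k)\,r[y,y_j,y_k].
\]
Then:
\begin{itemize}
\item[(i)] $r-M_{jk}$ is an affine function of $y$, bounded by $C$ on $[0,1]$;
\item[(ii)] $u^{\top}M(y)u\ge c\,(y-\sum_ku_ky_k)^2$ for all $u\in\R^K$ with $\sum_ku_k=1$;
\item[(iii)] $0\le(\be_j-\be_k)^{\top}M(y)(\be_j-\be_k)\le C(y_j-y_k)^2$.
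\end{itemize}
\end{lemma}

\begin{proof}
By Newton's formula, $r-M_{jk}$ is the affine interpolant of $r$ at $y_j$ and $y_k$, or the tangent if these points coincide. This gives (i).

A second divided difference is an average of half the second derivative. The divided difference of $y\mapsto|y-s|^{-1}$ at $y,y_j,y_k$ is $(|y-s||y_j-s||y_k-s|)^{-1}$. Hence \eqref{eq:adm} gives, for all $u\in\R^K$,
\begin{equation}\label{eq:sos}
u^{\top}M(y)u=\int_{\R\setminus[0,1]}\frac{w(s)}{|y-s|}\Big(\sum_k\frac{u_k(y-y_k)}{y_k-s}\Big)^2ds .
\end{equation}
The sum in \eqref{eq:sos} equals $A(s)/\prod_k(y_k-s)$. Here $A$ is a polynomial of degree at most $K-1$, and its coefficient of $s^{K-1}$ is $\pm\sum_ku_k(y-y_k)$. Restrict the integral to $[-2,-1]$. Since all norms on these polynomials are equivalent, we obtain (ii).

For $u=\be_j-\be_k$, the integrand in \eqref{eq:sos} is
\[
(y_j-y_k)^2\,\frac{w(s)\,|y-s|}{(y_j-s)^2(y_k-s)^2}\le C(y_j-y_k)^2\,\frac{w(s)}{|\frac12-s|^3},
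\]
and (iii) follows from \eqref{eq:adm} at $y=\frac12$.
\end{proof}

The entries of $u$ in (ii) may be negative and arbitrarily large. This is what allows us to treat classes that cannot be told apart from one observation.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $I\subset\{1,\dots,D\}$, let $\zeta_I(\rho)$ be the squared distance from $(\rho^d)_{d\in I}$ to the affine hull of the $K$ points $(\sigma_k^d)_{d\in I}$. Take a Euclidean minimum spanning tree of $\sigma_1,\dots,\sigma_K$, rooted at $\sigma_1$. For an edge $e$ with parent $k$ and child $j$, put $\ell_e=|\sigma_j-\sigma_k|$ and $b_e=\be_j-\be_k$. Let $A_e$ consist of $j$ and its descendants.

Let $\eta\in(0,1]$, to be chosen below. For $L$ large, Proposition \ref{prop:cuts} gives a partition $\{1,\dots,D\}=J_1\cup J_2$ and real multi-affine functions $g_e^h,q_e^h$, for $h=1,2$. The pair $g_e^h,q_e^h$ depends only on a subset of $J_h$, and these subsets are disjoint for different edges. Moreover,
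\begin{equation}\label{eq:cuts}
\begin{gathered}
g_e^h(\sigma_k)=\mathbf 1_{\{k\in A_e\}},\qquad\|g_e^h\|_*\le C\sqrt D,\qquad\|q_e^h\|_*\le CD,\\
(1+\ell_e^2)\,\big|q_e^h-(g_e^h)^2\big|\le\eta\,\zeta_{J_h}\quad\text{on }\cP .
\end{gathered}
\end{equation}

\emph{Step 1: the certificate.} Define a vector and a matrix by
\[
u^h=\be_1+\sum_eg_e^h\,b_e,\qquad U^h=u^h(u^h)^{\top}+\sum_e\big(q_e^h-(g_e^h)^2\big)\,b_eb_e^{\top}.
\]
The squares $(g_e^h)^2$ cancel in $U^h$. Hence the entries of $u^h$ and $U^h$ are multi-affine and depend only on $J_h$. Their norms are at most $C\sqrt D$ and $CD$, respectively. The entries of $u^h$ sum to one, and so do those of $U^h$. Summing along the path from the root, and using $\zeta_{J_h}(\sigma_k)=0$, we get
\[
u^h(\sigma_k)=\be_k,\qquad U^h(\sigma_k)=\be_k\be_k^{\top}.
\]

Let $M^{d,i}$ be the matrix of Lemma \ref{lem:kraus} for the nodes $y_k=\sigma_k^d(i)$. For $\rho$ with positive entries, set
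\[
\Psi(\rho)=\sum_{h=1}^2\ \sum_{d\notin J_h}\ \sum_{i\in\cS}\ \sum_{j,k}U^h_{jk}(\rho)\,M^{d,i}_{jk}\big(\rho^d(i)\big).
\]
Each $d$ occurs exactly once, and the matrix $U^h$ that accompanies it does not depend on $\rho^d$. By Lemma \ref{lem:kraus}(i),
\begin{equation}\label{eq:Psi}
\Psi=R-\varphi,\qquad\varphi\text{ multi-affine},\qquad\|\varphi\|_*\le CD^2 .
\end{equation}
This formula extends $\Psi$ to all of $\cP$. Also $\Psi(\sigma_k)=0$, because $M_{kk}(y_k)=0$. Put
\[
E(\rho)=\sum_{h=1}^2\sum_{d\notin J_h}\Big|\rho^d-\sum_ku_k^h(\rho)\,\sigma_k^d\Big|^2\ \ge\ \zeta_{J_1}(\rho)+\zeta_{J_2}(\rho).
\]
Parts (ii) and (iii) of Lemma \ref{lem:kraus}, together with \eqref{eq:cuts}, give
\[
\Psi\ge cE-C\sum_{h,e}\ell_e^2\,\big|q_e^h-(g_e^h)^2\big|\ge(c-CK\eta)E .
\]
The constants here do not depend on $\eta$. We fix $\eta$ small, which fixes $L$, and obtain
\begin{equation}\label{eq:pos}
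\Psi\ge cE .
\end{equation}
By continuity, \eqref{eq:pos} also holds on the boundary of $\cP$.

\emph{Step 2: distance to the components.} Let
\[
G=\sum_{j\ne k}(u_j^1u_k^2)^2,\qquad\widetilde G=\sum_{j\ne k}U^1_{jj}U^2_{kk}.
\]
The function $\widetilde G$ is multi-affine, vanishes at each $\sigma_k$, and has $\|\widetilde G\|_*\le CD^2$. Since $|U^h_{jj}-(u_j^h)^2|\le CE$, we have $|\widetilde G-G|\le CDE$. By \eqref{eq:pos}, a suitable constant $C_1$ gives
\begin{equation}\label{eq:Phi}
\Phi:=\widetilde G+C_1D\,\Psi\ \ge\ G+E,\qquad\Phi(\sigma_k)=0 .
\end{equation}

Let $k=k(\rho)$ be the first index that maximizes $|u_k^2(\rho)|$. Then $|u_k^2|\ge1/K$, so $\sum_{j\ne k}(u_j^1)^2\le K^2G$, and therefore $|u^1-\be_k|^2\le CG$. In the same way $|u^2-\be_{k'}|^2\le CG$, where $k'$ maximizes $|u^1_{k'}|$. If $k'\ne k$, then $G\ge K^{-4}$. So in all cases
\begin{equation}\label{eq:near}
|u^1-\be_k|^2+|u^2-\be_k|^2\le CG,\qquad|\rho-\sigma_k|^2\le2E+CDG\le CD\,\Phi .
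\end{equation}

To control the weights, consider the multi-affine functions
\[
\chi_j=3u_j^1u_j^2-U^1_{jj}u_j^2-u_j^1U^2_{jj},\qquad\|\chi_j\|_*\le CD^{3/2}.
\]
The cubic $xy(3-x-y)$ equals $0$ at $(0,0)$ and $1$ at $(1,1)$, and its gradient vanishes at both points. Its value at $(u_j^1,u_j^2)$ differs from $\chi_j$ by at most $C\sqrt D\,E$. Using $|u^h|\le C\sqrt D$ and \eqref{eq:near}, we get
\begin{equation}\label{eq:chi}
\big|\chi_j(\rho)-\mathbf 1_{\{k(\rho)=j\}}\big|\le C\sqrt D\,\Phi(\rho),\qquad\int\chi_j\,dm_*=a_j .
\end{equation}

\emph{Step 3: integration.} We may assume $\int R\,dm<\infty$. Write $\nu=\|\pi_m-\pi_*\|$, and let $m'$ be the image of $m$ under $\rho\mapsto\sigma_{k(\rho)}$. By \eqref{eq:near}, $W_2(m,m')^2\le CD\int\Phi\,dm$. By \eqref{eq:chi} and \eqref{eq:duality},
\[
|m'(\{\sigma_j\})-a_j|\le C\sqrt D\int\Phi\,dm+CD^{3/2}\nu .
\]
The squared diameter of $\cP$ is at most $2D$, so
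\[
W_2(m,m_*)^2\le CD^{3/2}\int\Phi\,dm+CD^{5/2}\nu .
\]
Finally, \eqref{eq:duality}, \eqref{eq:Psi} and \eqref{eq:Phi} give
\[
\int\Phi\,dm=\int\Phi\,d(m-m_*)\le C_1D\Big(\int R\,d(m-m_*)+CD^2\nu\Big).
\]
The last two inequalities imply \eqref{eq:main}.
\end{proof}

Wyner's common information of $X$ is the infimum of the mutual information $I(X;W)$ over all variables $W$ given which $X^1,\dots,X^D$ are independent \cite{Wyn,LXC}. Let $H$ denote the Shannon entropy.

\begin{corollary}\label{cor:wyner}
Let $X$ have law $\pi_*$ and class label $Y$. Under the assumptions of Theorem \ref{thm:main} for $R=R_C$, Wyner's common information of $X$ equals
\[
I(X;Y)=H(\pi_*)-\sum_ka_kH(\sigma_k).
\]
For every optimal $W$, the conditional law of $X$ given $W$ is $\sigma_k$ with probability $a_k$.
\end{corollary}

\begin{proof}
Let $m$ be the distribution of the conditional law of $X$ given $W$. Then $\pi_m=\pi_*$ and $I(X;W)=H(\pi_*)+\int R_C\,dm$. Apply \eqref{eq:main}.
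\end{proof}

Theorem \ref{thm:main} also covers the relaxed convex problem
\begin{equation}\label{eq:relaxed}
\min\Big\{\int R\,dm:\ \|\pi_m-p\|\le\xi\Big\},
\end{equation}
in which $K$, $t$, $n$ and $\delta$ do not appear. Here $p$ need not have full support.

\begin{corollary}\label{cor:sample}
Under the assumptions of Theorem \ref{thm:main}, if $\|p-\pi_*\|\le\xi$, then every solution $m$ of \eqref{eq:relaxed} satisfies $W_2(m,m_*)^2\le CD^5\xi$. If $p$ is the empirical law of $N$ independent observations from $\pi_*$, the condition $\|p-\pi_*\|\le\xi$ holds with probability at least $1-\exp(-D)$ for $\xi=C_0\sqrt{SD\log(2D)/N}$, where $C_0$ is an absolute constant.
\end{corollary}

\begin{proof}
The measure $m_*$ is feasible. Hence $\int R\,dm\le\int R\,dm_*$ and $\|\pi_m-\pi_*\|\le2\xi$, and we apply \eqref{eq:main}.

For the second claim, take a $1/(2D)$-net, in the supremum norm, of the functions $\cS\to\mathbb C$ bounded by one. It can be chosen with at most $(5D)^{2S}$ elements. Replacing the factors one at a time shows that $\|p-\pi_*\|$ is at most twice the maximum over products of elements of the net. Hoeffding's inequality and a union bound over these $(5D)^{2SD}$ products complete the proof.
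\end{proof}

\section{The vanishing entropy limit for Bernoulli and categorical mixtures}\label{sec:limit}

We return to the two games of Section \ref{sec:model}. The toll makes them variational. The argument is the one used for nonparametric maximum likelihood in \cite{Lin}.

\begin{proposition}\label{prop:var}
In both models, for every $\e>0$ and every $p$ with full support, there exists an equilibrium. The equilibria are exactly the finitely supported minimizers, among all mixing measures, of
\[
\mathcal J_\e(m)=\KL(p\,\|\,\pi_m)+\log\int\exp(T_\e)\,dm .
\]
\end{proposition}

\begin{proof}
The vectors $\exp(-T_\e(\rho))\rho$, for $\rho\in\cP$, form a compact subset of $\R^{\cS^D}$. Let $\mathcal C$ be its convex hull. If $\mathcal J_\e(m)<\infty$, put $Z=(\int\exp(T_\e)\,dm)^{-1}$. Then $f_m=Z\pi_m$ lies in $\mathcal C$, and $\mathcal J_\e(m)=\sum_xp(x)\log(p(x)/f_m(x))$.

The concave function $\sum_xp(x)\log f(x)$ attains its maximum on $\mathcal C$. The maximizer is a finite convex combination of the generating vectors. The zero vector has no weight in it, since removing it and rescaling would increase the function. So the maximizer is $f_m$ for some finitely supported $m$.

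By concavity, a finitely supported $m$ minimizes $\mathcal J_\e$ if and only if
\[
\sum_xp(x)\frac{\exp(-T_\e(\rho))\rho(x)}{f_m(x)}\le1\qquad\text{for all }\rho\in\cP .
\]
This is \eqref{eq:entry} with the above value of $Z$. The average of the left-hand side against $Z\exp(T_\e)\,dm$ is one. So equality holds at the atoms, and this is \eqref{eq:weights}. Conversely, \eqref{eq:weights} forces this value of $Z$, so every equilibrium is a minimizer.

It remains to check \eqref{eq:MFG} at an atom $\pi_k$ of a minimizer. This atom maximizes the right-hand side of \eqref{eq:entry}. With all factors but the $d$-th fixed, that expression has the form $\exp(-T_\e(\rho))\sum_ic_i\rho^d(i)$ with $c_i>0$. Moreover $\theta_k^d(i)\propto c_i\pi_k^d(i)$. In the Bernoulli model the maximum is interior, and differentiating its logarithm in $\logit\rho^d(1)$ gives \eqref{eq:respB}. In the categorical model, the equality case of H\"older's inequality gives $c_i\propto\pi_k^d(i)^\e$. Hence $\pi_k^d$ is positive and \eqref{eq:respC} holds.
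\end{proof}

\begin{theorem}\label{thm:mfg}
Consider the Bernoulli model with $R=R_B$, or the categorical model with $R=R_C$. Let $m_*$ be $(t,n)$-distinguished with $n\ge L\,t^{-(2-2/K)}$, where $L$ is as in Theorem \ref{thm:main}. There is $C=C(K,\delta,D)$ such that, for all $\e\in(0,1]$ and all $p$ with full support, every equilibrium $m$ satisfies
\[
W_2(m,m_*)^2\le C\Big(\e+\frac{\KL(p\,\|\,\pi_*)}\e\Big).
\]
In particular, for $p=\pi_*$ all equilibria converge to $m_*$ as $\e\to0$.
\end{theorem}

\begin{proof}
In this proof the constants may depend on $D$. In the Bernoulli model $T_\e=\e R$. In the categorical model, Taylor's formula gives $|T_\e-\e R|\le C\e^2$ on $\cP$. By Jensen's inequality, and because $|R(\sigma_k)|\le C$,
\[
\log\int\exp(T_\e)\,dm\ge\e\int R\,dm-C\e^2,\qquad\log\int\exp(T_\e)\,dm_*\le\e\int R\,dm_*+C\e^2 .
\]
Let $\nu=\|\pi_m-\pi_*\|_1$. Pinsker's inequality gives $\nu^2/4\le\KL(p\|\pi_m)+\KL(p\|\pi_*)$. Thus $\mathcal J_\e(m)\le\mathcal J_\e(m_*)$ implies
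\[
\frac{\nu^2}4+\e\int R\,d(m-m_*)\le2\KL(p\|\pi_*)+C\e^2 .
\]
By \eqref{eq:main}, the integral is at least $c\,W_2(m,m_*)^2-C\nu$. We conclude with $C\e\nu\le\nu^2/4+C^2\e^2$.
\end{proof}

\begin{remark}
Fix $m_*$ as in Theorem \ref{thm:mfg}, and let $p$ be the empirical law of $N\to\infty$ independent observations. Then $p$ has full support with probability tending to one, and $\KL(p\|\pi_*)=O(1/N)$ in probability. With $\e=N^{-1/2}$, every equilibrium is within $O(N^{-1/4})$ of $m_*$ in probability. Measures with fewer than $K$ atoms stay at a positive distance from $m_*$. Hence the least number of atoms of a measure within $N^{-1/5}$ of an equilibrium is a consistent estimator of $K$.

The sample size required by this argument is exponential in $D$. The polynomial bound of Corollary \ref{cor:sample} concerns problem \eqref{eq:relaxed}, not the game.
\end{remark}

\section{Optimality of the exponent and examples}\label{sec:sharp}

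\begin{remark}\label{rem:overlap}
Let $t\le1/(2K)$ and $D=n=\lceil L\,t^{-(2-2/K)}\rceil$, and let every $\sigma_k^d$ be the Bernoulli law of parameter $\frac14+kt$. The results above apply with $\delta=\frac14$. The relative entropy between any two components is $O(nt^2)=O(t^{2/K})$. So $I(X;Y)\to0$ as $t\to0$, while $m_*$ remains the unique solution of \eqref{eq:selection}.
\end{remark}

We now show that, with fewer weak coordinates, one strong coordinate can destroy the selection.

\begin{theorem}\label{thm:sharp}
Let $K\ge2$ and let $R$ be an admissible penalty. There is $c=c(K,r)>0$ with the following property. In each case below there exist a $(t,n)$-distinguished measure $m_*$ with $K$ atoms, $S=2$, $D=n+1$ and $\delta=\frac14$, and a mixing measure $m$ such that
\[
\int R\,dm\le\int R\,dm_*-c .
\]
\begin{itemize}
\item[(i)] Let $0<\beta<2-2/K$, let $t$ be small enough and let $n=\lceil t^{-\beta}\rceil$. Then one can have $\|\pi_m-\pi_*\|_1\le\exp(-D^\gamma)$, where $\gamma=\gamma(K,\beta)>0$. Moreover, for $p=\pi_*$ and any $\xi\ge\exp(-D^\gamma)$, every solution $m'$ of \eqref{eq:relaxed} has $W_2(m',m_*)\ge c$.
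\item[(ii)] Let $\beta_2=1$ and $\beta_K=2-2/(K-1)$ for $K\ge3$, and let $1\le n\le c\,t^{-\beta_K}$. Then one can have $\pi_m=\pi_*$.
\end{itemize}
\end{theorem}

By (i), if the exponent $2-2/K$ is lowered, then \eqref{eq:main} fails for every choice of constants polynomial in $D$.

\begin{proof}
Label the states $\pm1$, and let $B_y$ be the law with mean $y$. Put $\Delta=4t\sqrt n$ and $Q_u=B_{4tu}^{\otimes n}$ for integers $0\le u\le2K$. In every case below $\Delta$ will be small. For a product with means $y_d$, we have $R=\mathrm{const}+\sum_d\psi(y_d)$. The function $\psi$ is even and strictly convex, with $\psi(0)=0$ and $\psi(y)\le Cy^2$ for $|y|\le\frac12$.

\emph{Step 1: reduction.} Let $Q$ be a mixture of $K-1$ of the $Q_u$, and let $Q_{u_*}$ be a further one. Let $\widetilde Q$ be a finite mixture of products on $\{\pm1\}^n$ which gives weight at least $c_1=c_1(K)>0$ to $Q_{u_*}$. Let $\eta$ be the average of $\sum_dy_d^2$ over its components. Consider
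\[
\tfrac12B_0\otimes Q+\tfrac12B_1\otimes Q_{u_*}\qquad\text{and}\qquad\tfrac12B_0\otimes\widetilde Q+\tfrac12B_1\otimes Q_{u_*}.
\]
In the second mixture, replace the components $B_0\otimes Q_{u_*}$ and $B_1\otimes Q_{u_*}$ by their weighted average, which is again a product. Then halve all the means in both mixtures, and call the resulting mixing measures $m_*$ and $m$.

The measure $m_*$ is $(t,n)$-distinguished, with $\delta=\frac14$. Halving the means amounts to flipping each coordinate with probability $\frac14$, so it does not increase $\ell^1$ distances. By strict convexity, the merging lowers the penalty of the first coordinate by some $c_2=c_2(K,r)>0$. The other coordinates raise the penalty by at most $C\eta$. Hence
\begin{equation}\label{eq:reduction}
\int R\,d(m-m_*)\le-c_2+C\eta,\qquad\|\pi_m-\pi_*\|_1\le\|\widetilde Q-Q\|_1 .
\end{equation}

\emph{Step 2: a finite difference.} Let $M\ge2$ be even, with $M\le2K$ and $M\Delta\le\frac12$. Put
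\[
Q^{\rm ev}=2^{1-M}\sum_{u\text{ even}}\binom MuQ_u,\qquad Q^{\rm od}=2^{1-M}\sum_{u\text{ odd}}\binom MuQ_u .
\]
Fix $x\in\{\pm1\}^n$, and let $z=n^{-1/2}\sum_dx^d$ and $f(\tau)=2^{-n}\prod_d(1+\tau x^d/\sqrt n)$. Then $Q_u(x)=f(u\Delta)$. By the mean value theorem for finite differences, there is $\tau\in[0,M\Delta]$ such that
\begin{equation}\label{eq:fd}
Q^{\rm ev}(x)-Q^{\rm od}(x)=2^{1-M}\Delta^Mf^{(M)}(\tau).
\end{equation}
On $[0,\frac12]$ the derivatives of $\log f$ of orders $2,\dots,M$ are bounded by $C$, and $(\log f)'(0)=z$. Therefore $f(\tau)$ is within a constant factor of $2^{-n}\exp(\tau z)$. Also, $f^{(M)}/f$ is a monic polynomial of even degree $M$ in $(\log f)'$, with bounded coefficients. It follows that
\begin{equation}\label{eq:bell}
-C\le f^{(M)}(\tau)/f(\tau)\le C(1+|z|)^M .
\end{equation}

\emph{Step 3: proof of (i).} Take $M=2K-2$, $Q=Q^{\rm od}$ and $u_*=0$. We have $n\Delta^M\le Ct^b$, where $b=2K-2-K\beta>0$. Let $z_0=t^{-b/(2M)}$. Then $n(\Delta z_0)^M\to0$ as $t\to0$, and in particular $\Delta z_0\to0$.

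If $|z|\le z_0$, then $f(\tau)\le Cf(\Delta)\le CQ^{\rm od}(x)$. So \eqref{eq:fd} and \eqref{eq:bell} give
\[
Q^{\rm od}(x)\ge(1-s)Q^{\rm ev}(x)\quad\text{for }|z|\le z_0,\qquad s=C(\Delta z_0)^M .
\]
The signed measure $Q^{\rm od}-(1-s)Q^{\rm ev}$ has total mass $s$. By Hoeffding's inequality, its negative part has mass at most $Q^{\rm ev}(|z|>z_0)\le2\exp(-z_0^2/8)$. Let $Q'$ be its normalized positive part, written as a mixture of point masses, and set $\widetilde Q=(1-s)Q^{\rm ev}+sQ'$. We may take $c_1=2^{-M}$, and
\[
\|\widetilde Q-Q\|_1\le4\exp(-z_0^2/8),\qquad\eta\le M^2\Delta^2+ns\to0 .
\]
Now \eqref{eq:reduction} gives the first claim, for any $0<\gamma<b/(M\beta)$.

The measure $m$ is feasible for \eqref{eq:relaxed}. So a solution $m'$ satisfies $\int R\,d(m'-m_*)\le-c_2/2$ for small $t$. On the other hand, use the tangents to $\psi$ at $0$ and $\frac12$ in the first coordinate, and $\psi\ge0$ in the others. This gives $\int R\,d(m'-m_*)\ge-CW_2(m',m_*)-C\Delta^2$, and the second claim follows.

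\emph{Step 4: proof of (ii).} For $K\ge3$, take $M=2K-4$, $Q=Q^{\rm ev}$ and $u_*=1$. Now $n\Delta^M=4^M(nt^{\beta_K})^{K-1}$, which is small if $c$ is small. For every $x$ we have $f(\tau)\le C\max\{f(0),f(M\Delta)\}\le CQ^{\rm ev}(x)$. The lower bound in \eqref{eq:bell} then gives $Q^{\rm ev}\ge(1-s)Q^{\rm od}$ everywhere, with $s=C\Delta^M$. So $Q=(1-s)Q^{\rm od}+sQ'$ for some mixture $Q'$ of point masses. We take this decomposition as $\widetilde Q$. Then $\eta\le M^2\Delta^2+ns$, and \eqref{eq:reduction} applies.

For $K=2$, take $Q=Q_0$ and $u_*=1$. Let the means $y_d$ be independent, equal to $4t$ with probability $n/(n+1)$ and to $-4nt$ otherwise. The resulting mixture $\widetilde Q$ equals $Q_0$. It gives weight at least $\frac13$ to $Q_1$, and it has $\eta=16n^2t^2$. Again \eqref{eq:reduction} applies if $c$ is small.
\end{proof}

\appendix
\section{Multi-affine functions with almost multi-affine squares}\label{sec:app}

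We prove the result used for Theorem \ref{thm:main}, keeping the notation $\zeta_I$, $\ell_e$ and $A_e$ of that proof. The constants $C$ depend only on $K$. We first separate two components.

\begin{lemma}\label{lem:pair}
Let $j\ne k$, $I\subset\{1,\dots,D\}$ and $\tau>0$. For $d\in I$ let $0\le v_d\le\min\{\tau,|\sigma_j^d-\sigma_k^d|\}$. Assume that $\Delta^2:=\sum_{d\in I}v_d^2\ge2K\tau^2$, and put $\kappa=\min\{1,\Delta\}$. Then there are real multi-affine functions $g$ and $q$, depending only on $I$, such that
\[
g(\sigma_j)=1,\quad g(\sigma_k)=0,\quad\|g\|_*\le\frac C\kappa,\quad\|q\|_*\le\frac C{\kappa^2},\quad|q-g^2|\le\frac{C\tau^2}{\Delta^4}\,\zeta_I .
\]
\end{lemma}

\begin{proof}
Discard the coordinates with $v_d=0$ and order the others by decreasing $v_d$. Divide them into consecutive groups $\Gamma$ of $K$ coordinates, discarding an incomplete last group. Put $v_\Gamma=\min_{d\in\Gamma}v_d$ and $\Delta_0^2=\sum_\Gamma v_\Gamma^2$. Each $v_d$ outside the first group is at most the minimum of the preceding group. Hence $K\Delta_0^2\ge\Delta^2-K\tau^2\ge\Delta^2/2$.

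For $d\in\Gamma$, consider the affine function
\[
y_d(\rho)=\frac{\langle\rho^d-\sigma_k^d,\ \sigma_j^d-\sigma_k^d\rangle}{|\sigma_j^d-\sigma_k^d|^2}.
\]
It equals $1$ at $\sigma_j$ and $0$ at $\sigma_k$. Its Lipschitz constant is at most $1/v_\Gamma$, and $|y_d|\le\sqrt2/v_\Gamma$ on $\cP$.

The $K$ vectors $(y_d(\sigma_l))_{l=1}^K$, for $d\in\Gamma$, lie in an affine space of dimension $K-2$. By Radon's theorem they can be split into two families whose convex hulls meet. So there are convex combinations $y'_\Gamma$ and $y''_\Gamma$ of the $y_d$ which use disjoint sets of coordinates and agree at every $\sigma_l$. Put
\[
y_\Gamma=\tfrac12(y'_\Gamma+y''_\Gamma),\qquad z_\Gamma=\tfrac12(y'_\Gamma-y''_\Gamma).
\]
The affine function $z_\Gamma$ vanishes on the affine hull of the components. Let $\bar\rho$ be the point of that hull nearest to $\rho$ in the coordinates $I$. Then $v_\Gamma|z_\Gamma(\rho)|\le\max_{d\in\Gamma}|\rho^d-\bar\rho^d|$, and so
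\begin{equation}\label{eq:twins}
\sum_\Gamma v_\Gamma^2z_\Gamma^2\le\zeta_I .
\end{equation}

Let $\kappa_0=\min\{1,\Delta_0\}$ and $\omega_\Gamma=\kappa_0v_\Gamma^2/\Delta_0^2$. Then $\sum_\Gamma\omega_\Gamma=\kappa_0$ and $\sum_\Gamma\omega_\Gamma^2/v_\Gamma^2\le1$. Define the multi-affine functions
\[
\Pi=\prod_\Gamma(1+\ii\omega_\Gamma y_\Gamma),\qquad
\Pi_2=\prod_\Gamma(1+\ii\omega_\Gamma y'_\Gamma)(1+\ii\omega_\Gamma y''_\Gamma),\qquad
\Pi_0=\prod_\Gamma(1+\omega_\Gamma^2y'_\Gamma y''_\Gamma).
\]
Each of $1+\ii\omega_\Gamma y_\Gamma$, $1+\ii\omega_\Gamma y'_\Gamma$ and $1+\ii\omega_\Gamma y''_\Gamma$ is a convex combination of the functions $1+\ii\omega_\Gamma y_d$. Its norm is therefore at most $(1+2\omega_\Gamma^2/v_\Gamma^2)^{1/2}$. The factor of $\Pi_0$ has norm at most $1+2\omega_\Gamma^2/v_\Gamma^2$. Hence all three products have norm at most $\exp(2)<8$.

Since $y'_\Gamma y''_\Gamma=y_\Gamma^2-z_\Gamma^2$, the $\Gamma$-th factors of $\Pi_2$ and $\Pi^2$ differ by $\omega_\Gamma^2z_\Gamma^2$ in modulus. The same holds for $\Pi_0$ and $|\Pi|^2$. Replacing the factors one at a time and using \eqref{eq:twins}, we get
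\begin{equation}\label{eq:squares}
|\Pi_2-\Pi^2|+\big|\Pi_0-|\Pi|^2\big|\le16\sum_\Gamma\omega_\Gamma^2z_\Gamma^2\le\frac{16\,\kappa_0^2\,\tau^2}{\Delta_0^4}\,\zeta_I .
\end{equation}

We have $\Pi(\sigma_k)=1$. The number $\Pi(\sigma_j)$ has modulus at least one, and its argument $\sum_\Gamma\arctan\omega_\Gamma$ lies in $[\pi\kappa_0/4,1]$. So $b:=\operatorname{Im}\Pi(\sigma_j)\ge\kappa_0/2$. Set
\[
g=\frac{\operatorname{Im}\Pi}b,\qquad q=\frac{\Pi_0-\operatorname{Re}\Pi_2}{2b^2}.
\]
Since $g^2=(|\Pi|^2-\operatorname{Re}(\Pi^2))/(2b^2)$, the claims follow from \eqref{eq:squares} and $\Delta_0^2\ge\Delta^2/(2K)$.
\end{proof}

\begin{proposition}\label{prop:cuts}
For every $\eta>0$ there is $L=L(K,\eta)\ge1$ with the following property. Let $m_*$ be $(t,n)$-distinguished with $n\ge L\,t^{-(2-2/K)}$. Then there are a partition $\{1,\dots,D\}=J_1\cup J_2$, pairwise disjoint sets $I_e^h\subset J_h$, and real multi-affine functions $g_e^h,q_e^h$ depending only on $I_e^h$, which satisfy \eqref{eq:cuts}.
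\end{proposition}

\begin{proof}
Call an edge \emph{long} if $\ell_e\ge\ell_0$ and \emph{short} otherwise. The constant $\ell_0\ge1$ will be chosen first, and $L$ after it. We introduce colours $(h,e,j,k)$, with $h\in\{1,2\}$ and $j\in A_e$. Each colour carries a vector $v$ and a bound $\tau$.
\begin{itemize}
\item If $e$ is short, $k$ is any index other than $j$. We choose $n$ coordinates with $|\sigma_j^d-\sigma_k^d|\ge t$, and put $v_d=t$ on them and $v_d=0$ elsewhere. We take $\tau=t$.
\item If $e$ is long, $k$ is any index outside $A_e$. We put $v_d=|\sigma_j^d-\sigma_k^d|$ and $\tau=\sqrt2$. Since the tree is minimal, $|v|=|\sigma_j-\sigma_k|\ge\ell_e$.
\end{itemize}
There are at most $2K^3$ colours. For each of them $|v|^2/\tau^2\ge\min\{L,\ell_0^2/2\}$, and we require this number to exceed $16K^6$.

Colour the coordinates independently and uniformly at random. Fix a colour and sum its $v_d^2$ over the coordinates of that colour. By Chebyshev's inequality, this sum is less than half its mean with probability at most $8K^3\tau^2/|v|^2$. By a union bound, there is a colouring in which every such sum is at least $|v|^2/(4K^3)\ge2K\tau^2$. Let $I_e^h$ be the union of the colour classes that begin with $(h,e)$, and let $J_h=\bigcup_eI_e^h$.

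Fix $h$ and $e$. Lemma \ref{lem:pair} gives functions $g_{jk},q_{jk}$ on disjoint subsets $I$ of $J_h$, and $\zeta_I\le\zeta_{J_h}$ for each of them. Define
\[
g_e^h=1-\prod_{j\in A_e}\Big(1-\prod_{k\notin A_e}g_{jk}\Big)\quad(e\text{ long}),\qquad
g_e^h=\sum_{j\in A_e}\prod_{k\ne j}g_{jk}\quad(e\text{ short}).
\]
In both cases $g_e^h$ is multi-affine and $g_e^h(\sigma_l)=\mathbf 1_{\{l\in A_e\}}$. To define $q_e^h$, expand $(g_e^h)^2$ as a polynomial in the $g_{jk}$ and replace every $g_{jk}^2$ by $q_{jk}$. This function is also multi-affine.

If $e$ is long, all the $g_{jk}$ and $q_{jk}$ have norm at most $C$. Hence so do $g_e^h$ and $q_e^h$, and
\[
(1+\ell_e^2)\,|q_e^h-(g_e^h)^2|\le C(1+\ell_e^2)\,\ell_e^{-4}\,\zeta_{J_h}\le C\ell_0^{-2}\,\zeta_{J_h}.
\]
We fix $\ell_0$ so large that $C\ell_0^{-2}\le\eta$.

If $e$ is short, put $\kappa=\min\{1,t\sqrt n\}$. The assumption on $n$ gives
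\[
n\kappa^{2K-2}=\min\big\{n,\ (n\,t^{2-2/K})^K\big\}\ge L .
\]
Thus $\kappa^{-(2K-2)}\le n\le D$, and therefore $\|g_e^h\|_*\le C\kappa^{-(K-1)}\le C\sqrt D$ and $\|q_e^h\|_*\le CD$. Finally, using $nt^2\ge\kappa^2$,
\[
|q_e^h-(g_e^h)^2|\le\sum_{j\in A_e}\Big|\prod_{k\ne j}q_{jk}-\prod_{k\ne j}g_{jk}^2\Big|
\le\frac{C\,\zeta_{J_h}}{n^2t^2\,\kappa^{2K-4}}\le\frac{C\,\zeta_{J_h}}{n\kappa^{2K-2}}\le\frac CL\,\zeta_{J_h}.
\]
It remains to choose $L\ge C(1+\ell_0^2)/\eta$.
\end{proof}

\end{document}
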